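\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\coe}{coe}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hspace*{\fill}~\QED}

\title{\LARGE\bf On the Worst-Case Convergence Rate of a Convergent Set of Stochastic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of stochastic matrices is called convergent if all infinite products drawn from any one of its compact subsets tend to rank one matrices. When the matrices are $n\times n$ and their nonzero entries are at least $\alpha\le 1/2$, classical results of Wolfowitz and Paz bound the convergence rate by $1-\alpha^{3^n/2}$. This allows a convergence time which is doubly exponential in $n$, whereas the standard slow examples are only singly exponential. This paper shows that the classical exponent is asymptotically sharp: the worst-case rate is $1-\alpha^{(1/2+o(1))3^n}$ as $n\to\infty$, uniformly in $\alpha\in(0,1/2]$. It is further shown that a convergent set of only two matrices can have a rate as slow as $1-\alpha^{3^{n-o(n)}}$. As a consequence of the first construction, the number of factors needed to guarantee contraction in the Euclidean consensus seminorm is $\alpha^{-(1/2+o(1))3^n}$, which answers a question of Ofir and Morse.
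\end{abstract}

\section{INTRODUCTION}

Consensus algorithms, nonhomogeneous Markov chains and probabilistic automata are all governed by long products of stochastic matrices. Following Ofir and Morse~\cite{OM}, call a set of $n\times n$ stochastic matrices \emph{convergent} if $S_t\cdots S_1$ tends to a rank one matrix whenever $S_1,S_2,\dots$ lie in a compact subset of it. For a compact set $\C$, the convergence rate is the \emph{joint spectral semiradius}
\[
\sigma(\C)=\lim_{t\to\infty}\ \max_{S_1,\dots,S_t\in\C}\coe(S_t\cdots S_1)^{1/t},
\]
where $\coe(S)=\frac12\max_{i,j}\sum_p|S_{ip}-S_{jp}|$ is the coefficient of ergodicity. The set $\C$ is convergent exactly when $\sigma(\C)<1$ \cite[Theorem 4]{OM}. The question studied here is how much the mere fact of convergence says about the rate. Some lower bound on the weights is clearly needed, so for $n\ge2$ define
\[
\gamma_n(\alpha)=\inf_{\C}\,\bigl(1-\sigma(\C)\bigr),
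\]
where $\C$ ranges over the compact convergent sets of $n\times n$ stochastic matrices whose nonzero entries are all at least $\alpha$. Only $\alpha\le1/2$ is of interest, since otherwise every entry is $0$ or $1$.

The general estimate goes back to Wolfowitz~\cite{Wolf} and Paz~\cite{Paz}; see also~\cite{AT,BO}. Every product of
\[
\nu_n=\tfrac12(3^n-2^{n+1}+1)
\]
matrices from a convergent set is scrambling, meaning that no two of its rows are orthogonal. Its coefficient of ergodicity is then at most $1-\alpha^{\nu_n}$, and therefore
\begin{equation}\label{eq:paz}
\gamma_n(\alpha)\ge\alpha^{\nu_n}/\nu_n .
\end{equation}
This approach remains in use, for example for unobservable Markov decision processes~\cite{CLSZ}, and scrambling lengths for special classes continue to be studied~\cite{Hsu}. For the related problem of deciding convergence from periodic products, the sharp bound on the period is known~\cite{CHJ}.

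A long non-scrambling product does not imply slow convergence, however. Once a product becomes scrambling it may contract strongly, so a delay of $\nu_n$ steps is consistent with a gap $1-\sigma$ of order $1/\nu_n$. The standard slow examples~\cite{CSM,OT,AKL} have convergence times which are singly exponential in $n$, an entire exponential away from~\eqref{eq:paz}. We are not aware of an earlier result closing this gap. Our main result closes it, including the constant in the exponent.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is an $n_0$ such that for all $n\ge n_0$ and all $\alpha\in(0,1/2]$,
\[
\alpha^{3^n/2}\le\gamma_n(\alpha)\le\alpha^{(1/2-\eps)3^n}.
\]
The upper bound is witnessed by a finite convergent set of matrices with entries in $\{0,\alpha,1-\alpha,1\}$.
\end{theorem}

The lower bound is a restatement of~\eqref{eq:paz}; the contribution is the upper bound. The sets used to prove it contain exponentially many matrices. Our second result shows that two matrices can be nearly as slow.

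\begin{theorem}\label{thm:pair}
For every $\eps>0$ there is an $n_0$ such that for all $n\ge n_0$ and all $\alpha\in(0,1/2]$ there is a convergent set $\C$ of two $n\times n$ stochastic matrices, with entries in $\{0,\alpha,1-\alpha,1\}$, for which
\[
1-\sigma(\C)\le\alpha^{3^{(1-\eps)n}}.
\]
\end{theorem}

Ofir and Morse proved that for each compact convergent set and each submultiplicative consensus seminorm, all products of some finite length are contractions. They asked whether this length can always be bounded in terms of $n$~\cite{OM}. Corollary~\ref{cor} shows that for the Euclidean seminorm and large $n$ it cannot, and determines the logarithm of the worst-case length asymptotically.

Both constructions make a random walk win many consecutive coin tosses before it can reach the part of the state space occupied by another walk. This is also the mechanism in~\cite{CSM,AKL}, where each toss uses up a state. Here the tosses take place on loops and are counted by the matrix sequence. The difficulty is to ensure that \emph{every} other sequence also converges, while using nearly all of the $\nu_n$ steps available.

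\section{Splits and random walks}

This section collects the elementary facts which are used later. The indices $1,\dots,n$ are called \emph{states}. A stochastic matrix $S$ has an \emph{arc} $i\to j$ if $S_{ij}>0$; this is the reverse of the convention in~\cite{OM}. For a set of states $X$, let $XS$ be the set of endpoints of arcs leaving $X$. The \emph{walk} driven by $S_1,S_2,\dots$ is the Markov chain which uses $S_s$ at step $s$. Since all orders of factors are allowed in the definition of $\sigma$, we may work with the products $S_1\cdots S_s$.

A \emph{split} is a pair $(X,Y)$ of disjoint nonempty sets of states. There are $\nu_n$ unordered splits. A \emph{trajectory} of $\C$ is a sequence of splits with
\[
(X_s,Y_s)=(X_{s-1}S_s,\,Y_{s-1}S_s),\qquad S_s\in\C .
\]
The following criterion is standard~\cite{Paz,BO}.

\begin{lemma}\label{lem:split}
No trajectory of a convergent set repeats an unordered split. A finite set of stochastic matrices with no infinite trajectory is convergent.
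\end{lemma}
\begin{proof}
A repetition gives a product $P$ with $\{XP,YP\}=\{X,Y\}$, so no power of $P$ is scrambling. If $\C$ is finite and has no infinite trajectory, then by K\"onig's lemma its trajectories have bounded length. All products of some fixed length are then scrambling, and $\sigma(\C)<1$ because $\coe$ is submultiplicative.
\end{proof}

\begin{lemma}\label{lem:slow}
Let $\C$ be compact, let $S_1,S_2,\ldots\in\C$, let $\tau$ be a positive integer, and let $\delta\in(0,1)$. Suppose there are states $i,j$ such that for every integer $\rho\ge1$, with probability at least $(1-\delta)^\rho$, the walk from $i$ is at time $\rho\tau$ in a state which the walk from $j$ cannot occupy at that time. Then $1-\sigma(\C)\le\delta$.
\end{lemma}
\begin{proof}
The coefficient of ergodicity is the largest total variation distance between two rows. Thus $\coe(S_1\cdots S_{\rho\tau})\ge(1-\delta)^\rho$, and $\sigma(\C)\ge(1-\delta)^{1/\tau}\ge1-\delta$.
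\end{proof}

\section{Slow convergence in finite convergent sets}

This section derives Theorem~\ref{thm:main} from a more technical statement. For a sign vector $x\in\{0,+,-\}^k$, let $x^+$ and $x^-$ be the sets of positions carrying $+$ and $-$. Write $x\preceq y$ if $x^+\subseteq y^+$ and $x^-\subseteq y^-$.

Given positive integers $k,m,T$, a \emph{$(k,m,T)$-ladder} is a sequence $x_1,\dots,x_L\in\{0,+,-\}^k$, where $L=(m+1)T$ and each $x_u^+$ is nonempty, with the following properties.
\begin{itemize}
\item[(L1)] $x_u^+\subseteq x_{u+T}^+$ and $x_u^-=x_{u+T}^-$ for $u\le mT$.
\item[(L2)] If $u<v$, then $x_v\not\preceq x_u$ and $-x_v\not\preceq x_u$.
\item[(L3)] There is an $\ell$ such that the first nonzero entry of each $x_u$ is a $-$ in one of the first $\ell$ positions, and $x_u$ agrees with $x_{u+T}$ in these $\ell$ positions for $u\le mT$.
\end{itemize}

\begin{theorem}\label{thm:ladder}
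Fix a $(k,m,T)$-ladder. There are an $n_1$ and integers $J_n=(1-o(1))3^{n-k}$ such that for all $n\ge n_1$ and all $\alpha\in(0,1/2]$ there is a finite convergent set $\C$ of $n\times n$ stochastic matrices, with entries in $\{0,\alpha,1-\alpha,1\}$, satisfying
\[
1-\sigma(\C)\le\alpha^{mTJ_n}.
\]
\end{theorem}

By (L2), a ladder contains at most half of all sign vectors. The next lemma, proved in the appendix, says that this limit can be approached even if the first $T$ vectors are not counted.

\begin{lemma}\label{lem:ladder}
For every $\eps>0$ there is a $(k,m,T)$-ladder with $mT\ge(1/2-\eps)3^k$.
\end{lemma}

\textit{Proof of Theorem~\ref{thm:main}:}
Since $\alpha\le1/2$ and $\nu_n+\log_2\nu_n\le3^n/2$, the lower bound follows from~\eqref{eq:paz}. For the upper bound, apply Theorem~\ref{thm:ladder} to the ladder which Lemma~\ref{lem:ladder} provides for $\eps/2$. \done

\begin{remark}
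For fixed $n\ge3$ and $\alpha\to0$, the exponent $\nu_n$ in~\eqref{eq:paz} is not exact. Proposition~\ref{prop} in the appendix lowers it by a quantity of order $3^n/\sqrt n$.
\end{remark}

\subsection{Construction of the matrices}

Fix a ladder. Put $A_u=x_u^+$ and $B_u=x_u^-$, and let $b_u$ be the first nonzero position of $x_u$. Both $B_u$ and $b_u$ depend only on $u$ modulo $T$. For each \emph{phase} $t\in\{1,\dots,T\}$ let
\[
U_t=A_{mT+t}\setminus A_t .
\]
For $p\in U_t$, let $u_t(p)$ be the least $u\equiv t\pmod T$ with $p\in A_u$. By (L3), no $b_u$ belongs to any $U_t$.

In phase $t$ the intended matrix sequence first runs a ternary counter through nearly all its values. It then replaces $x_u$ by $x_{u+1}$, simultaneously for all $u\equiv t$ with $u<L$. Because a row may have only two nonzero entries, the replacement is prepared one arc at a time. The \emph{jobs} of phase $t$ are the following pairs, listed in any fixed order:
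\begin{itemize}
\item $(p,v)$ with $p\in U_t$, $u_t(p)<L$ and $v\in A_{u_t(p)+1}$;
\item $(b_t,v)$ with $v\in B_{t+1}$;
\item $(\mathrm{control},v)$ with $v\in A_{t+1}$.
\end{itemize}
Let $K_t$ be their number.

\emph{States.} The first $k$ states form the set $G$ on which the ladder lives. The other $n-k$ states are \emph{digits}. In decreasing order of significance there are $q$ \emph{high} digits, then the \emph{work} digits, and then $r$ \emph{low} digits, where $|q-r|\le1$. The work digits consist of a \emph{copy} $v^*$ of each $v\in G$ and \emph{control states} $w_{t,i}$ for $1\le t\le T$ and $0\le i\le K_t$. Their number depends only on the ladder, so $q,r\to\infty$ as $n\to\infty$.

Sign vectors on the digits are compared lexicographically, with $0<+<-$. Such a vector $c$ is \emph{admissible} if some low digit is $+$ and not all high digits are $-$. The number of admissible vectors is
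\[
J_n=3^{n-k}(1-3^{-q})\bigl(1-(2/3)^r\bigr).
\]
The smallest one has a $+$ at the least significant digit $z$ and is zero elsewhere. The largest one has high digits $(-,\dots,-,+)$.

\emph{Default arcs.} For each matrix we declare some states \emph{positive}, some \emph{negative}, and the rest \emph{idle}. We also name a \emph{positive hub} and a \emph{negative hub}. With one exception noted below, each positive state has an arc to the positive hub, each negative state has an arc to the negative hub, and each idle state has arcs to both.

\emph{Counting matrices.} There is a matrix $N_{t,c}$ for each phase $t$ and each admissible $c$. Its positive states are $A_{mT+t}\cup c^+$, its negative states are $B_t\cup c^-$, and its negative hub is $b_t$.

If $c$ is not the largest admissible vector, let $c'$ be the next one. If $c$ is the largest, let $c'$ be $-$ on the high digits, $+$ at $w_{t,0}$, and zero elsewhere; in this case we also write $M_{t,0}$ for $N_{t,c}$. Let $j$ be the most significant digit at which $c$ and $c'$ differ, so that $c_j<c'_j$. The positive hub of $M_{t,0}$ is $w_{t,0}$. For the other counting matrices it is a low digit at which $c'$ is $+$, chosen to be $j$ if $j$ is such a digit. The additional arcs are:
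\begin{itemize}
\item a loop at each non-idle state of $G$ and at each non-idle digit more significant than $j$;
\item the arc $b_t\to j$, if $c'_j=-$;
\item the arcs $p\to j$ for all $p\in c^+$ less significant than $j$, if $c'_j=+$.
\end{itemize}

\emph{Copying matrices.} There is a matrix $M_{t,i}$ for $1\le i\le K_t$. Its negative states are the states of $B_t$, the high digits, and the copies of the states of $B_{t+1}$. Its positive states are the states of $A_{mT+t}$, all other copies, and $w_{t,i-1}$. Its positive hub is $w_{t,i}$ and its negative hub is $b_t$. Every non-idle state except $w_{t,i-1}$ has a loop. If the $i$th job is $(p,v)$, there is an arc $p\to v^*$, where ``control'' stands for $w_{t,i-1}$. When $p\in U_t$, this arc \emph{replaces} the arc from $p$ to the hub. This is the exception mentioned above.

\emph{Final matrices.} The matrix $M_{t,K_t+1}$ has positive and negative states as in the preceding paragraph, with $i=K_t+1$. Its positive hub is $z$ and its negative hub is $b_{t+1}$. Its additional arcs are $v^*\to v$ for all $v\in G$ and, if $t=T$, the \emph{crossing arcs} $p\to b_{t+1}$ for $p\in A_L\setminus A_{L-T}$.

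\emph{Weights.} Every state has one or two outgoing arcs in each matrix. A single arc gets weight $1$. Two arcs get weights $\alpha$ and $1-\alpha$, with $1-\alpha$ on the arc from a positive or negative state to its own hub whenever there is one. Let $\C$ be the set of all these matrices.

\subsection{Convergence and rate}

\begin{lemma}\label{lem:conv}
The set $\C$ is convergent.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:split}, it suffices to derive a contradiction from an infinite trajectory. Denote its current split by $(X,Y)$.

\emph{Step 1: the hubs are occupied.} After one step, each of $X,Y$ contains a hub or a copy. No such state lies in any $U_t$, so in every matrix it has an arc to a hub. From the second step on, each of $X,Y$ therefore contains a hub of the matrix just applied. Since the sets are disjoint, each contains exactly one. Consequently, just before such a step neither set contains a state with arcs to both hubs, and in particular neither contains an idle state. Just before a counting matrix, one set consists of positive states and the other of negative states.

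\emph{Step 2: jobs are done in order.} Every positive hub is a low digit or a control state. For $i\ge1$, the only such state which is not idle for $M_{t,i}$ is $w_{t,i-1}$. From the third step on, $M_{t,i}$ must therefore be immediately preceded by $M_{t,i-1}$. After an initial part of the trajectory is discarded, copying and final matrices occur only within runs $M_{t,0},M_{t,1},\dots,M_{t,i}$. Call a run \emph{complete} if $i=K_t+1$.

\emph{Step 3: there are finitely many complete runs.} Let $y$ be the sign vector on $G$ with $y^+=X\cap G$ and $y^-=Y\cap G$. Define
\[
\varphi(y)=\min\{u:\ y\preceq x_u\ \text{or}\ -y\preceq x_u\},
\]
with $\varphi(y)=L+1$ if there is no such $u$. This function is nondecreasing with respect to $\preceq$, and $\varphi(\pm x_u)=u$ by (L2). Counting and copying matrices have loops at all non-idle states of $G$, so they can only enlarge $y$.

Consider a complete run of phase $t$. After $M_{t,0}$ we may assume, by the symmetry of $\varphi$, that $y\preceq x_{mT+t}$, $w_{t,0}\in X$ and $b_t\in Y$. Let $u\equiv t\pmod T$ be least with $y\preceq x_u$, so that $\varphi(y)\le u$. If $u=L$, then $X$ contains a state of $A_L\setminus A_{L-T}$ until the final matrix, where that state has arcs to both hubs. Hence $u<L$.

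The jobs now place the copies of all states of $A_{u+1}$ in $X$. The control jobs do this if $u=t$; otherwise it is done by the jobs of a state $p\in X$ with $u_t(p)=u$. Likewise, the jobs of $b_t$ place the copies of all states of $B_{t+1}$ in $Y$. Loops preserve these copies, so after the final matrix $x_{u+1}\preceq y$ and $\varphi(y)\ge u+1$.

Thus $\varphi(y)$ increases over each complete run and does not decrease elsewhere. There are finitely many complete runs, and after the last one $y$ is eventually constant.

\emph{Step 4: the counter increases.} Consider only times after $y$ has become constant. Whenever $N_{t,c}$ is applied, $y$ is nonzero at $b_t$ and one of $\pm y$ is $\preceq x_{mT+t}$. Hence $b_t$ is the first nonzero position of $y$. It follows that the set consisting of negative states is always the same one, say $Y$, and that $X$ contains the positive hub after every step.

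Let $f$ be the sign vector on the digits defined by $(X,Y)$. Just before $N_{t,c}$ we have $f\preceq c$, so $f_j\le c_j<c'_j$. The step does not decrease any digit of $f$ more significant than $j$. It sets $f_j=c'_j$ in each of the following cases:
\begin{itemize}
\item $c'_j=-$, because $b_t\in Y$;
\item $c'_j=+$ and $j$ is low, because $j$ is then the hub;
\item $c'_j=+$ and the previous positive hub is less significant than $j$, because that hub lies in $X$ and hence in $c^+$.
\end{itemize}
A hub is never a high digit, so one of these cases holds whenever $j$ is high. Copying matrices do not change the high digits of $f$. The high part of $f$ therefore never decreases lexicographically, and it increases at each $M_{t,0}$. So the matrices $M_{t,0}$ occur finitely often. Eventually only counting matrices with low positive hubs occur, and then one of the three cases holds at every step. Thus $f$ increases forever, which is impossible.
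\end{proof}

\textit{Proof of Theorem~\ref{thm:ladder}:}
It remains to exhibit a slow sequence. For $t=1,\dots,T$ in turn, apply the matrices $N_{t,c}$ in increasing order of $c$, followed by $M_{t,1},\dots,M_{t,K_t+1}$. Call this one \emph{period}, let $\tau$ be its length, and repeat it forever.

Inspection of the arcs shows that the walk from $b_1$ is always at a negative state of the next matrix. Similarly, the walk from $z$ is always at a positive state of the next matrix until it uses a crossing arc. We bound the probability that it does so.

Just before or after a counting step of phase $t$, say that this walk has \emph{height} $h\in\{1,\dots,m\}$ if it is in $A_{hT+t}\setminus A_{(h-1)T+t}$, and height $0$ otherwise. A counting step never raises the height. It preserves a positive height with probability $\alpha$ and otherwise resets it to $0$. We realize this choice by tossing, at every counting step, an independent coin with success probability $\alpha$.

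Suppose the walk has height $h$ after $M_{t,0}$, and put $u=hT+t$. If $u<L$, the rest of the phase takes it into $A_{u+1}\cup\{z\}$. Thus the height does not increase within a period and increases by at most one between periods. A crossing is possible only if $u=L$, that is, from height $m$ at the end of a period.

A crossing at the end of a given period therefore requires positive height throughout the counting steps of the last $m$ periods. All $mTJ_n$ coins of these periods must succeed, which has probability $\delta=\alpha^{mTJ_n}$. By Harris's inequality~\cite{Harris}, decreasing events in finitely many independent coin tosses are positively correlated. Hence there is no crossing in the first $\rho$ periods with probability at least $(1-\delta)^\rho$. Lemmas~\ref{lem:slow} and~\ref{lem:conv} complete the proof. \done

\subsection{Contraction in the Euclidean seminorm}

Let $|P|_2=\min_{c\in\mathbb R^{1\times n}}\|P-\mathbf 1c\|_2$ be the Euclidean consensus seminorm~\cite{Liu}. Let $\kappa_n(\alpha)$ be the least $\kappa\ge1$ such that $|P|_2<1$ for every product $P$ of $\kappa$ matrices from any one compact convergent set of $n\times n$ matrices with nonzero entries at least $\alpha$.

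\begin{corollary}\label{cor}
For every $\eps>0$ there is an $n_0$ such that for all $n\ge n_0$ and all $\alpha\in(0,1/2]$,
\[
\alpha^{-(1/2-\eps)3^n}\le\kappa_n(\alpha)\le\alpha^{-(1/2+\eps)3^n}.
\]
In particular, for large $n$ there is no bound on $\kappa_n(\alpha)$ which depends only on $n$.
\end{corollary}
\begin{proof}
Taking $c$ to be a row of $P$ gives
\[
|P|_2\le2\sqrt n\,\coe(P)\le2\sqrt n\,(1-\alpha^{\nu_n})^{\lfloor\kappa/\nu_n\rfloor},
\]
which yields the upper bound.

For the lower bound, start the slow sequence at a matrix $N_{1,c}$ with at least $32$ digits of each sign. Let $P$ be the product of its first $\kappa$ matrices, where $1\le\kappa\le1/(4\delta)$, and let $b$ be the negative hub of the last factor. A walk from a negative digit ends at $b$ with probability at least $1-\alpha\ge1/2$. A walk from a positive digit can end there only after a crossing, which has probability at most $\kappa\delta\le1/4$.

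Let $v$ be the row vector equal to $1/8$ on $32$ negative digits, $-1/8$ on $32$ positive digits, and zero elsewhere. Then $\|v\|_2=1$ and $v\mathbf 1=0$, so $|P|_2\ge(vP)_b\ge1$. Hence $\kappa_n(\alpha)>1/(4\delta)$. Now use the ladder from Lemma~\ref{lem:ladder} for $\eps/2$.
\end{proof}

\section{Convergent sets of two matrices}

This section proves Theorem~\ref{thm:pair}. The two matrices are indexed by the letters $+$ and $-$, so a matrix sequence is a word $a_0a_1a_2\cdots$, with $a_t$ acting between times $t$ and $t+1$. A ternary counter circulates in a delay line, and a bounded number of further states force the word to increment it. Using nondeterminism to detect errors in an encoded computation is a classical device~\cite{MS}.

\emph{The code.} Choose $r$ so large that $\ell=r^2$ and $d=(r-2)^2$ satisfy $d/\ell>1-\eps$ and $2d+2\le2^{r-3}$. The \emph{commands} are \textsf{keep}, \textsf{clear}, and $(j,s)$ for $1\le j\le d$ and $s\in\{+,-\}$.

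A \emph{codeword} consists of $r$ groups of $r$ letters. The last group is all $+$, and every other group begins and ends with $-$. The interiors of the first $r-2$ groups are the \emph{data positions} $1,\dots,d$, and hold arbitrary letters. The interior of group $r-1$ holds an arbitrary \emph{clock letter}, followed by $r-3$ letters encoding a command. Data position $j$ is \emph{kept} if the command is \textsf{keep}, or is $(j',s)$ with $j'<j$.

A sequence of codewords is \emph{legal} if each codeword after the first has command \textsf{keep} exactly when its predecessor has the same clock letter and a command other than \textsf{clear}. A \emph{stretch} consists of the codewords between two successive changes of clock letter. In a legal sequence, the commands of a stretch are either all \textsf{clear} or of the form
\[
\textsf{clear},\dots,\textsf{clear},\ (j,s),\ \textsf{keep},\dots,\textsf{keep},
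\]
where either repeated part may be absent.

A \emph{window} is a word of length $3\ell$. It is legal if it occurs in a legal sequence. In a sequence of codewords, $r$ consecutive pluses occur only as the last group of a codeword. A legal window therefore determines the position of its first letter within a codeword and, if this is a data position, the command of that codeword. A legal window starting with $r$ pluses contains the next two codewords. By induction, an infinite word whose windows are all legal has a legal tail. An \emph{alarm} is a legal window which begins with a \textsf{clear} codeword followed by a codeword with the other clock letter. Alarms mark the ends of the stretches whose commands are all \textsf{clear}.

\emph{The matrices.} The states are two \emph{anchors} $h_+,h_-$, a \emph{timer} $z$, four binary trees $R,W_+,W_-,Z$ of depth $3\ell$, and a \emph{line} of $\Lambda-3\ell-1$ states. Here $\Lambda=\mu\ell$, where the integer $\mu$ is as large as $n$ permits. Any remaining states have a single arc to $h_+$. Since $r$ is fixed, $\Lambda=n-O(1)$.

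The nodes of each tree are the words of length at most $3\ell$. Under the letter $s$, a non-leaf node $v$ has the single arc $v\to vs$. A walk at a root at time $t$ thus reaches the leaf labeled by the window starting at $t$. All other arcs are the same in both matrices.
\begin{itemize}
\item The anchor $h_s$ has a loop and an arc to the root of $W_s$. The timer has a loop and an arc to the root of $Z$.
\item Each state of the line leads to the next one, and the last leads to the root of $R$.
\item Every illegal leaf leads to both anchors.
\item Consider a legal leaf of $R$ with first letter $s$. If that letter is at data position $j$ and the command is $(j,+)$, the leaf leads to both anchors. If it is at data position $j$ and the command is $(j,-)$, the leaf leads to $h_+$. In all other cases the leaf leads to $h_s$, and also to the start of the line if the position is a kept data position.
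\item A legal leaf of $W_s$ leads to the start of the line if its first letter is at data position $j$ with command $(j,s)$, or is a clock letter equal to $-s$. It leads to $z$ if $s=+$ and it is an alarm. Otherwise it leads to $h_s$.
\item A legal leaf of $Z$ leads to $h_-$ if it is an alarm, and to $h_+$ otherwise.
\end{itemize}
Two arcs leaving a state get weights $\alpha$ and $1-\alpha$, with $\alpha$ on the loop at $z$. A walk which is at a root at time $t$, and passes from its leaf to the line, is at the root of $R$ at time $t+\Lambda$.

\textit{Proof of Theorem~\ref{thm:pair}:}
Suppose there is an infinite trajectory $(X_t,Y_t)$. Along any sufficiently long word, every state can reach an anchor, and anchors have loops. We may therefore assume that $h_+\in X_t$ and $h_-\in Y_t$ for all large $t$, and we consider only large times. The root of $W_+$ is always in $X_t$ and the root of $W_-$ is always in $Y_t$. All windows are then legal, so the word is eventually legal.

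Let $f_t$ be $+$, $-$ or $0$ according as the root of $R$ is in $X_t$, in $Y_t$, or in neither. If $t$ is a clock position, the tree $W_{-a_t}$ gives $f_{t+\Lambda}=-a_t$. The leaf of $R$ reached next leads to $h_{a_{t+\Lambda}}$, which forces $a_{t+\Lambda}=-a_t$. Hence the clock letter changes infinitely often, and the translate of a stretch by $\Lambda$ is again a stretch.

Read the values $f_t$ at the data positions of a stretch as a ternary number, with $0<+<-$ and later positions more significant. Suppose the stretch contains a command $(j,s)$, and let $t$ be data position $j$ of that codeword. The arcs from $R$ force $f_t=0$ if $s=+$, and $f_t\ne-$ if $s=-$. The tree $W_s$ gives $f_{t+\Lambda}=s>f_t$. All later data positions of the stretch are kept, so their values do not decrease. The translated stretch therefore has a larger number.

This cannot continue indefinitely, so there are infinitely many alarms. One alarm puts $z$ in $X_t$ permanently, and with it the root of $Z$. A later alarm then puts $h_-$ in $X_t$, a contradiction. By Lemma~\ref{lem:split}, the pair is convergent.

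For the slow word, use stretches of $\mu$ codewords with alternating clock letters. Let successive stretches represent the $3^{\mu d}$ ternary numbers in cyclic order, starting from zero. Each data letter equals the corresponding digit, with $-$ used when the digit is zero. The commands increment the number, and are all \textsf{clear} for the largest number. This word is legal, and its alarms are $\tau=\Lambda3^{\mu d}$ steps apart.

Call a step from a leaf of $Z$ to $h_-$ a crossing. By induction on time, a walk from $h_s$ which has not crossed never visits $h_{-s}$, and is at the root of $R$ only at a data position with digit $s$ or a clock position with letter $s$. A location in the line or in $R$ determines the time of the corresponding visit to this root. The walk from $h_-$ never enters $W_+$, $z$ or $Z$. So until the walk from $h_+$ crosses, it is in a state which the walk from $h_-$ cannot occupy.

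The timer is entered from outside only $3\ell+1$ steps after the start of an alarm. To cross by means of an alarm starting at $t$, the walk must be at $z$ at time $t-1$. It must therefore have used the loop at $z$ in each of the preceding $\tau-3\ell-2$ steps. For large $n$ this requires at least $3^{\mu d}$ successes of independent coins with success probability $\alpha$. Different alarms involve disjoint sets of coins, so Lemma~\ref{lem:slow} applies with $\delta=\alpha^{3^{\mu d}}$. Finally, $\mu d=(d/\ell)(n-O(1))\ge(1-\eps)n$ for large $n$. \done

\section{CONCLUSIONS}

The worst-case convergence rate of a convergent set with nonzero entries at least $\alpha\le1/2$ was shown to be $1-\alpha^{(1/2+o(1))3^n}$. No choice of seminorm can therefore improve the leading term of the Wolfowitz--Paz exponent for general convergent sets. Doubly exponential convergence times already occur for two matrices with entries $0$, $1/2$ and $1$.

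Two questions remain open. The first is to find the exact exponent for fixed $n$ as $\alpha\to0$, and in particular whether the correction in Proposition~\ref{prop} has the right order. The second is whether a bounded number of matrices can attain an exponent of order $3^n$, rather than $3^{n-o(n)}$.

\section*{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:ladder}}

The proof packs nearly half of all sign vectors into chains of equal length, and orders the chains compatibly with $\preceq$. It uses Kahn's form of the Frankl--R\"odl--Pippenger theorem.

\begin{lemma}[\cite{Kahn}]\label{lem:kahn}
For every integer $p\ge2$ and every $\eta>0$ there is a $\beta>0$ with the following property. Let the edges of a finite $p$-uniform hypergraph have nonnegative weights of total $K$. Suppose the edges containing any one vertex have total weight at most $1$, and those containing any two distinct vertices have total weight at most $\beta$. Then there are at least $(1-\eta)K$ pairwise disjoint edges.
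\end{lemma}

Fix $m\ge1$ and $\eta\in(0,1/10)$. Choose a positive integer $\lambda$ so large that all probabilities $\pi_0,\pi_1,\dots$ of the Poisson distribution with mean $\lambda$ are less than $2\eta/(m+1)$. Let $g:(0,1)\to\{0,1,\dots\}$ be nonincreasing and take each value $e$ on an interval of length $\pi_e$. For $\theta\in[\eta,1-\eta]$ and $0\le i\le m$, put
\[
e_i(\theta)=g\Bigl(\frac{i+\theta}{m+1}\Bigr).
\]
These functions are nonincreasing and take values in a finite set $E$. The bound on the Poisson probabilities gives
\begin{equation}\label{eq:sep}
e_i(\theta)>e_{i'}(\theta')\quad\text{for all $i<i'$ and all $\theta,\theta'$}.
\end{equation}

\emph{Blocks and fibers.} Let $\ell$ be large, put $k=\lambda\ell3^\ell$, and divide the $k$ positions into $\lambda3^\ell$ consecutive blocks of length $\ell$, as in the tribes construction~\cite{BL}. A block of a sign vector $x$ is \emph{empty} if it is zero. It is \emph{light} if it is empty or if its only nonzero entry is a single $+$. Let $e(x)$ be the number of empty blocks, and put
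\[
\psi(x)=|x^+|+|x^-|+e(x).
\]
Both quantities are unchanged by $x\mapsto-x$. Each block contributes to $\psi$ the larger of $1$ and its number of nonzero entries. Hence
\begin{equation}\label{eq:mono}
x\preceq y\ \Longrightarrow\ e(x)\ge e(y)\ \text{ and }\ \psi(x)\le\psi(y),
\end{equation}
and equality in both implies $x=y$.

A \emph{fiber} is the set of all sign vectors with a given set of light blocks and given entries in the other blocks. Both $\psi(x)$ and $x^-$ are constant on a fiber. Call a fiber \emph{good} if its first block is nonempty with first nonzero entry $-$, and its number $H$ of light blocks satisfies
\[
|H/(\ell+1)-\lambda|\le\ell^{-1/4}.
\]
For a uniformly random sign vector, the first condition has probability $(1-3^{-\ell})/2$. The variable $H/(\ell+1)$ has mean $\lambda$ and variance at most $\lambda/(\ell+1)$. By Chebyshev's inequality, for large $\ell$ the good fibers contain at least $(1-\eta)3^k/2$ vectors.

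Let $Q$ be a good fiber and let $Q_e=\{x\in Q:e(x)=e\}$. For $x$ uniform in $Q$, the variable $e(x)$ is binomial with parameters $H$ and $1/(\ell+1)$. By the Poisson limit theorem, for large $\ell$ and every good fiber,
\begin{equation}\label{eq:poisson}
|Q_e|\ge(1-\eta)\pi_e|Q|\qquad(e\in E).
\end{equation}
Also $H>\max E$, so every vector in these sets has a $+$ entry.

\emph{Packing chains.} Generate a random chain $y_0\prec\dots\prec y_m$ in $Q$ as follows. Choose $\theta$ uniformly in $[\eta,1-\eta]$ and $y_0$ uniformly in $Q_{e_0(\theta)}$. Obtain $y_i$ from $y_{i-1}$ by choosing $e_{i-1}(\theta)-e_i(\theta)$ empty blocks uniformly, and inserting in each a $+$ at an independent uniform position. By symmetry, given $\theta$, the vector $y_i$ is uniform in $Q_{e_i(\theta)}$. By~\eqref{eq:poisson}, a given $y\in Q_e$ with $e\in E$ lies on the chain with probability at most
\[
\frac{(m+1)\pi_e}{(1-2\eta)|Q_e|}\le\frac1K,\qquad K=\frac{(1-3\eta)|Q|}{m+1}.
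\]
Two vectors $y\prec y'$ both lie on the chain with probability at most $1/(K\ell)$, since a block which is empty in $y$ must later be filled at a prescribed position.

Give each possible chain a weight equal to $K$ times its probability. For large $\ell$, Lemma~\ref{lem:kahn} with $p=m+1$ yields at least $(1-\eta)K$ disjoint chains in $Q$. Doing this in every good fiber produces
\[
T\ge\frac{(1-5\eta)3^k}{2(m+1)}
\]
disjoint chains. Assign to each chain a value of $\theta$ for which $e(y_i)=e_i(\theta)$ for all $i$.

\emph{Ordering chains.} Number the chains $1,\dots,T$ in nondecreasing lexicographic order of $(\psi,\theta)$. Let $x_{iT+t}$ be the member $y_i$ of chain $t$. Properties (L1) and (L3) hold because each chain lies in a good fiber, whose first block is not light.

To prove (L2), suppose that $u=iT+t<v=i'T+t'$ and that one of $\pm x_v$ is $\preceq x_u$. By~\eqref{eq:mono}, $e(x_v)\ge e(x_u)$, so~\eqref{eq:sep} gives $i=i'$ and $t<t'$. The numbering gives $\psi(x_u)\le\psi(x_v)$, and~\eqref{eq:mono} makes this an equality. The numbering then gives $\theta_t\le\theta_{t'}$, so $e(x_v)\le e(x_u)$. Equality thus holds in both parts of~\eqref{eq:mono}, and $x_v=\pm x_u$. The minus sign is excluded by (L3), and the plus sign by disjointness of the chains.

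Finally, $mT\ge\frac{m}{m+1}(1-5\eta)3^k/2$. Taking $m$ large and $\eta$ small completes the proof. \done

\subsection{A smaller exponent in fixed dimension}

Let
\[
\omega_n=\binom{n}{\lfloor n/3\rfloor}\bigl(2^{n-\lfloor n/3\rfloor-1}-1\bigr).
\]
This is the number of unordered splits which omit exactly $\lfloor n/3\rfloor$ states, and it has order $3^n/\sqrt n$. These splits form the antichain used in~\cite{CHJ} to bound the periods of nonconvergent products.

\begin{proposition}\label{prop}
For $n\ge2$ and $0<\alpha\le1/n$,
\[
\gamma_n(\alpha)\ge n^{1-\omega_n}\,\alpha^{\nu_n-\omega_n+1}/\nu_n .
\]
\end{proposition}
\begin{proof}
Fix $S_1,S_2,\dots$ in a convergent set with nonzero entries at least $\alpha$, and distinct states $i_0,j_0$. Form paths $i_0,i_1,\dots$ and $j_0,j_1,\dots$ by following at each step an arc of weight at least $1/n$. For $t\ge s$, let $\Pi(s,t)$ be the unordered pair consisting of $\{i_s\}S_{s+1}\cdots S_t$ and $\{j_s\}S_{s+1}\cdots S_t$. Let $d(s)$ be the first $t\ge s$ at which these two sets intersect. By Lemma~\ref{lem:split}, $d:=d(0)\le\nu_n$. The sets of $\Pi(s+1,t)$ are contained in those of $\Pi(s,t)$, so $d(s)$ is nondecreasing.

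Let $s\le d$ be the largest index with $d(s)=d$. We claim that
\[
d-s\le\nu_n-\omega_n+1 .
\]
This is clear if $d-s\le1$. Otherwise, for $s<t<d$ the split $\Pi(s+1,t)$ is strictly contained in $\Pi(s,t)$, since $d(s+1)>d$. By Lemma~\ref{lem:split}, the map $\Pi(s+1,t)\mapsto\Pi(s,t)$ is a well-defined injection on $d-s-1$ unordered splits. It therefore links the $\nu_n$ unordered splits into $\nu_n-(d-s-1)$ chains. The $\omega_n$ splits of equal size described above lie in different chains, which proves the claim.

Rows $i_0$ and $j_0$ of $S_1\cdots S_d$ now have a common column in which both entries are at least
\[
n^{-s}\alpha^{d-s}=n^{-d}(n\alpha)^{d-s}\ge n^{1-\omega_n}\alpha^{\nu_n-\omega_n+1}.
\]
Further stochastic factors do not increase the distance between these rows. Hence $\coe(S_1\cdots S_{\nu_n})\le1-n^{1-\omega_n}\alpha^{\nu_n-\omega_n+1}$, and taking $\nu_n$th roots gives the result.
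\end{proof}

\end{document}
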